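# ESTIMATING A GENERIC COMPACTLY SUPPORTED DENSITY FROM DATA CORRUPTED WITH UNKNOWN SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

We study the estimation of a compactly supported density from one sample corrupted with additive noise whose distribution is symmetric but unknown. The support is unknown too, and no shape constraint is imposed. Suppose that the characteristic function of the density is $O(|t|^{-p})$, $p\ge1$, and that the characteristic function of the noise is at least of order $|t|^{-\beta}$, $\beta\ge3/2$. We introduce a regularity condition and prove that almost every such density satisfies it, in the sense of prevalence. Over densities that satisfy it with a fixed, sufficiently large constant, the minimax mean integrated squared error is $n^{-\min(2p-1,\,4)/(2p+2\beta)+o(1)}$. This rate is attained by one estimator that uses neither $p$ nor $\beta$. For $p\le5/2$ the exponent is the same as for known noise. For $p>5/2$ it is strictly smaller, and it decreases as the density becomes smoother.

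**1. Introduction.** Suppose that we observe $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where all variables on the right are independent, the $X_i$ have density $f$ and the $\varepsilon_i$ have distribution $K$. The density $g$ of the observations has characteristic function

$$\phi_g=\phi_f\,\phi_K. \tag{1}$$

The aim is to estimate $f$. In this paper $K$ is symmetric about zero but unknown, and there are no replicates or other auxiliary data.

Most of deconvolution theory concerns known $K$; see Carroll and Hall (1988) and Fan (1991). If $|\phi_f(t)|$ is at most of order $|t|^{-p}$ and $|\phi_K(t)|$ is of order $|t|^{-\beta}$, truncated Fourier inversion has mean integrated squared error of order at most $n^{-(2p-1)/(2p+2\beta)}$. Shape-constrained methods also take $K$ as known. Jongbloed and van der Meulen (2009) estimate a concave distribution function without a bandwidth, using the resolvent of a decreasing noise density. Benjrada, Durot and Lando (2026) estimate such a function and test for concavity.

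An unknown $K$ can be handled if there is a sample of errors [Johannes (2009)], if there are replicates [Delaigle, Hall and Meister (2008)], or if $K$ is partly known [Butucea and Matias (2005), Meister (2007)]. Gassiat, Le Corff and Lehéricy (2022) need none of these for multivariate signals with dependent components, and obtain logarithmic rates. For a univariate signal and symmetric noise, $\phi_K$ is real, so (1) reveals the phase of $\phi_f$ modulo $\pi$. Delaigle and Hall (2016) fit the empirical phase by a distribution of smallest variance. They argue that a typical distribution can be recovered in this way, and report performance comparable to that of methods using additional data. See also Nghiem and Potgieter (2018) and, for boundary estimation, Florens, Simar and Van Keilegom (2020). To our knowledge, the rate at which a typical density can be recovered has not been determined.

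Our starting point is the model of Jongbloed and van der Meulen (2009). The Fourier transform of a decreasing density on $[0,\infty)$ has no zeros in the open upper half-plane. This makes their noise kernel invertible, but it is equally true of their signal. For such minimum phase functions it is classical that the phase determines the modulus. The problem that motivated those authors, however, concerned a unimodal signal and smoother noise. For a unimodal or a general density, the zeros of $\phi_f$ can lie on both sides of the real axis and arbitrarily close to it. This is the situation treated here.

For $\beta>0$, let $\mathcal K(\beta,M)$ be the class of symmetric distributions $K$ for which the set

$$E=\{t:|\phi_K(t)|\ge M^{-1}(1+|t|)^{-\beta}\} \tag{2}$$

contains $[-1/M,1/M]$ and has measure at least $1/M$ in every interval of length $M$. Zeros of $\phi_K$ are allowed. The Laplace, triangular and Epanechnikov distributions are examples with $\beta=2$.

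For $p\ge1$ we define classes $\mathcal F(p,M)$ of *regular* compactly supported densities with $\phi_f(t)=O(|t|^{-p})$. Regularity requires that both ends of the support are as abrupt as $p$ permits, and that $\phi_f(z)$ and $\phi_f(-z)$ are rarely small together. We show that every compactly supported density with this decay becomes regular under almost every perturbation from a fixed finite-dimensional family. Our main result is that, for $p\ge1$, $\beta\ge3/2$ and large $M$,

$$\inf_{\tilde f_n}\ \sup_{f\in\mathcal F(p,M),\ K\in\mathcal K(\beta,M)}\mathbb E\|\tilde f_n-f\|_2^2=n^{-\min(2p-1,\,4)/(2p+2\beta)+o(1)}. \tag{3}$$

Ignorance of $K$ therefore costs nothing in the exponent if $p\le5/2$, and costs a power of $n$ if $p>5/2$. For $\beta<3/2$ we also obtain a polynomial upper bound, but we do not claim that it is sharp when $p>\beta+1$. For arbitrary symmetric noise, such as normal noise, we prove identifiability and consistency only.

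Section 2 defines regular densities and the estimator, which has nearly the shortest support among densities matching the empirical phase. Identifiability and consistency are treated in Section 3. The lower bound in (3) is derived in Section 4 and the upper bound in Section 5. The Appendix shows that almost every density is regular.

**2. Regular densities and the estimator: definition and properties.** We write $z=t+iy$, $\langle z\rangle=1+|z|$, $D_R=\{|z|<R\}$ and $\sigma=p+\beta$. Area measure is denoted by $dA$. For an integrable function $h$, let $\phi_h(z)=\int e^{izx}h(x)\,dx$. If $h$ has compact support, $[a_h,b_h]$ is the convex hull of that support and $\operatorname{len}(h)=b_h-a_h$. Unless stated otherwise, positive constants $c,C$ depend only on $p,\beta,M$.

Suppose that $h$ vanishes outside $[a,b]$ and that $|\phi_h(t)|\le B\langle t\rangle^\gamma$ on $\mathbb R$, for some real $\gamma$. Then

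$$|\phi_h(z)|\le 2^{|\gamma|}B\langle z\rangle^\gamma\max(e^{-ay},e^{-by}). \tag{4}$$

For $y\ge0$ this is the Phragmén–Lindelöf principle applied to $(z+i)^{-\gamma}e^{-iaz}\phi_h(z)$, which has polynomial growth. The case $y\le0$ follows by reflection.

2.1. *Regular densities.* Translate $f$ so that $[a_f,b_f]=[-L,L]$. The estimators below are translation equivariant, so we keep this normalization throughout. Put $\phi=\phi_f$, $\Phi(z)=(\phi(z),\phi(-z))\in\mathbb C^2$ and

$$w(z)=\langle z\rangle^{-p}e^{L|y|},\qquad \psi=\frac{|\Phi|}{w},\qquad d\mu=\frac{dA}{\langle y\rangle\,\psi^3}. \tag{5}$$

Note that $\psi(z)=\psi(-z)=\psi(\bar z)$.

DEFINITION 2.1. Let $p\ge1$. A compactly supported density $f$ belongs to $\mathcal F(p,M)$ if $L\le M$ and

$$|\phi(t)|\le M\langle t\rangle^{-p}\qquad(t\in\mathbb R), \tag{6}$$

$$\phi(iy)\ge M^{-1}w(iy)\qquad(y\in\mathbb R), \tag{7}$$

$$\mu(D_R)\le MR\log^3R\qquad(R\ge2). \tag{8}$$

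It is *$p$-regular* if it belongs to $\mathcal F(p,M)$ for some $M$.

Condition (7) holds if the mass within a small distance $x$ of each endpoint is at least a multiple of $x^p$. Condition (8) holds if $\inf\psi>0$, but it also allows zeros of $\phi$ to approach the real axis.

Some restriction beyond (6) is unavoidable. If $\nu=\frac34\delta_0+\frac18(\delta_{-1}+\delta_1)$, then the pairs $(f*\nu,K)$ and $(f,K*\nu)$ generate the same data and have the same orders of decay. The next theorem shows that the densities excluded by Definition 2.1 are exceptional. This notion of "almost every" is prevalence [Hunt, Sauer and Yorke (1992); for convex sets, Anderson and Zame (2001)].

THEOREM 2.2. *Fix $p\ge1$ and a compact interval. Let $\mathcal D_p$ be the set of densities on that interval whose characteristic function is $O(|t|^{-p})$. There exist $u_0,\dots,u_9\in\mathcal D_p$ such that, for every $f_0\in\mathcal D_p$, the density*

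$$\Big(f_0+\sum_{k=0}^9\theta_ku_k\Big)\Big/\Big(1+\sum_{k=0}^9\theta_k\Big)$$

*is $p$-regular for Lebesgue almost every $\theta\in(0,\infty)^{10}$.*

The proof is given in the Appendix.

REMARK 2.3. Concave distribution functions provide explicit examples. Let $f$ be bounded and decreasing on $[-L,L]$, with $f(L-)>0$ and with $f'<0$ on a set of positive measure. Then (6) and (7) hold with $p=1$. If $\lambda$ is the measure on $(0,\infty)$ with tail function $f(\cdot-L)$, then

$$-ize^{iLz}\phi(z)=\int(1-e^{izx})\,d\lambda(x).$$

The real part is positive for $z\ne0$, $y\ge0$. It stays away from zero at infinity, by the Riemann–Lebesgue lemma applied to the absolutely continuous part of $\lambda$. Hence $\inf\psi>0$, and $f$ is $1$-regular.

For $u,v\in\mathbb C^2$ write $u\wedge v=u_1v_2-u_2v_1$, and let $s=|\Phi\wedge\Phi'|/|\Phi|^2$.

LEMMA 2.4. *If $f\in\mathcal F(p,M)$, then*

$$c\langle z\rangle^{-3}\le\psi\le C,\qquad s\le\frac{C}{\langle y\rangle\psi}. \tag{9}$$

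*Moreover, for $R\ge2$ and real $j$ with $|j|\le R$,*

$$\int_{D_R}\frac{dA}{\psi}\le CR^2\log^3R,\qquad \int_{D_R}\frac{d\mu}{|z|}\le C\log^4R,\qquad \int_{D_R}\frac{s^2\langle y\rangle}{\langle z-j\rangle}\,dA\le C\log^3R. \tag{10}$$

PROOF. By symmetry it suffices to consider $y\ge0$. The function $\Psi(z)=(z+2i)^pe^{iLz}\Phi(z)$ is analytic on $y>-1$, where $|\Psi|$ is comparable to $\psi$. By (4), (6) and Cauchy's estimate,

$$|\Psi|\le C\quad(y>-1),\qquad |\Psi'|\le C/\langle y\rangle\quad(y\ge-1/2). \tag{11}$$

Since $s=|\Psi\wedge\Psi'|/|\Psi|^2$, this gives both upper bounds in (9).

A zero of $\psi$ would make $\mu$ locally infinite. If $\psi(z_0)=\delta>0$, then $\psi\le C\delta$ on a disc of radius $c\delta$ around $z_0$. Hence $c\delta^{-1}\langle z_0\rangle^{-1}\le\mu(D_{2\langle z_0\rangle})\le C\langle z_0\rangle^2$, which is the lower bound in (9).

The first inequality in (10) follows from $\psi^{-1}\le C\psi^{-3}$ and (8). The second follows by summing (8) over dyadic annuli and using (9) on $D_2$.

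For the third, note that the Laplacian of $\log|\Psi|$ equals $2s^2$. Let $|z_0|\le R$ and $y_0\ge0$. On the disc with center $z_0$ and radius $\langle y_0\rangle$ we have $|\log|\Psi||\le C\log R$. Integrating against a smooth cutoff function shows that $\int s^2\,dA\le C\log R$ over the concentric disc of half that radius. Cover the upper half of $D_R$ by these smaller discs, with bounded overlap. On each of them $\langle y\rangle$ and $\langle z-j\rangle$ vary by a bounded factor, and the area is of order $\langle y\rangle^2$. The integral is therefore at most

$$C\log R\int_{D_{3R}}\frac{dA}{\langle y\rangle\langle z-j\rangle}\le C\log^3R.\qquad\square$$

2.2. *Shortest support.* By (1), the function $\phi_g\overline{\phi_f}$ is real on $\mathbb R$. The estimator is based on an empirical version of this identity. Let $\phi_n(t)=n^{-1}\sum_k e^{itZ_k}$, let $\|\cdot\|_{(j)}$ be the norm of $L^2[j,j+1]$, and put

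$$\eta_n=4\sqrt{(\log n)/n},\qquad \lambda_n=e^{-\sqrt{\log n}},\qquad \delta_n=(\log n)^{-1/3}.$$

For $q\ge1$, let $\mathcal C_n(q)$ be the set of compactly supported probability densities $h$ such that

$$|\phi_h(t)|\le\langle t\rangle^{-q}\log n\quad(t\in\mathbb R),\qquad \|\operatorname{Im}(\phi_n\overline{\phi_h})\|_{(j)}\le\eta_n\langle j\rangle^{-q}\log n\quad(j=0,\dots,n-1). \tag{12}$$

These sets decrease in $q$, so $\Lambda_n(q)=\inf\{\operatorname{len}(h):h\in\mathcal C_n(q)\}$ is nondecreasing. We raise $q$ for as long as the support hardly has to grow:

$$\hat q_n=\sup\{q\ge1:\Lambda_n(q)\le\Lambda_n(1)+\lambda_n\},\qquad \hat p_n=\max(\hat q_n-\delta_n,\,1). \tag{13}$$

The estimator $\hat f_n$ is any element of $\mathcal C_n(\hat p_n)$ with $\operatorname{len}(\hat f_n)\le\Lambda_n(\hat p_n)+1/n$. If there is none, we put $\hat f_n=0$. Our bounds hold for every such choice, with outer expectations if the choice is not measurable.

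LEMMA 2.5. *Let $\Omega_n$ be the event that $\|\phi_n-\phi_g\|_{(j)}\le\eta_n$ for $j=0,\dots,n-1$. Then $\mathbb P(\Omega_n^c)\le n^{-3}$ for $n\ge3$. If $K$ is symmetric, $f\in\mathcal F(p,M)$ and $\log n\ge M$, then $f\in\mathcal C_n(p)$ on $\Omega_n$.*

PROOF. Each norm has expectation at most $n^{-1/2}$, and changes by at most $2/n$ when one observation is changed. By the bounded differences inequality, it exceeds $\eta_n$ with probability at most $n^{-9/2}$. The second assertion follows from $\operatorname{Im}(\phi_n\overline{\phi})=\operatorname{Im}((\phi_n-\phi_g)\overline{\phi})$. $\square$

REMARK 2.6. For fixed $q$ and a fixed supporting interval, (12) is a convex feasibility problem. Any shape constraint satisfied by $f$, such as unimodality, can be added to (12). The upper bound is not affected, since its proof uses only that $f$ is a candidate and that every candidate satisfies (12).

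**3. Identifiability and consistency.** In this section the noise is only assumed to be symmetric. The first result is the continuous analogue of a theorem of Hayes, Lim and Oppenheim (1980) on finite sequences. By (9), it applies to all regular densities.

THEOREM 3.1. *For $k=1,2$, let $K_k$ be symmetric, and let $f_k$ be a compactly supported density such that $\phi_{f_k}(z)$ and $\phi_{f_k}(-z)$ have no common zero. If $f_1*K_1=f_2*K_2$, then $f_1=f_2$ and $K_1=K_2$.*

PROOF. The ratio $\phi_{f_2}/\phi_{f_1}$ is even on a real neighborhood of zero. Hence $\phi_{f_2}(z)\phi_{f_1}(-z)=\phi_{f_2}(-z)\phi_{f_1}(z)$ on $\mathbb C$. It follows that $\phi_{f_1}$ and $\phi_{f_2}$ have the same zeros, with multiplicities. By Hadamard's theorem their ratio is $e^{az}$, and $a=0$ because the ratio is even. Then $\phi_{K_1}=\phi_{K_2}$ outside a discrete set, hence everywhere. $\square$

We need a stable form of this argument. Let $f\in\mathcal F(p,M)$, let $h$ be a compactly supported density, and put $\Phi_h(z)=(\phi_h(z),\phi_h(-z))$. Define

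$$W=\Phi_h\wedge\Phi,\qquad m(z)=\frac{\phi_h(z)\overline{\phi(z)}+\phi_h(-z)\overline{\phi(-z)}}{|\Phi(z)|^2}. \tag{14}$$

The odd entire function $W$ measures the mismatch in phase, since $W=2i\operatorname{Im}(\phi_h\overline\phi)$ on $\mathbb R$. It corresponds to the cross relation used in blind channel identification [Xu, Liu, Tong and Kailath (1995)].

The function $m$ is a substitute for $\phi_h/\phi$ that has no poles, a device familiar from Hörmander (1967). It is smooth and even, and $m(0)=1$. Write $\bar\partial=\partial/\partial\bar z$. Direct computation gives

$$\phi_h-m\phi=\frac{W\,\overline{\phi(-z)}}{|\Phi|^2},\qquad \bar\partial m=\frac{W\,\overline{\Phi'\wedge\Phi}}{|\Phi|^4}.$$

Consequently,

$$|m|\le\frac{|\Phi_h|}{|\Phi|},\qquad |\phi_h-m\phi|\le\frac{|W|}{|\Phi|},\qquad |\bar\partial m|=\frac{s\,|W|}{|\Phi|^2}. \tag{15}$$

LEMMA 3.2. *Let $f\in\mathcal F(p,M)$ and let $K$ be symmetric. On $\Omega_n$, for large $n$, every $h\in\mathcal C_n(q)$ satisfies*

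$$\|\phi_KW\|_{(j)}\le4\eta_n\langle j\rangle^{-q}\log n\qquad(j=0,1,\dots). \tag{16}$$

*If also $\operatorname{len}(h)\le2L+1$, then $|a_h|+|b_h|\le C$. Here $C$ and the threshold for $n$ may depend on $K$, but are uniform over each class $\mathcal K(\beta,M)$.*

PROOF. On $\mathbb R$ we have $|\phi_KW|=2|\operatorname{Im}(\phi_g\overline{\phi_h})|$, so (16) follows from (12) if $j<n$. If $j\ge n$, use $|W|\le2|\phi||\phi_h|$ and $|\phi|\le M/n$.

Let $x_0$ be the midpoint of $[a_h,b_h]$. Choose $t_0\in(0,1)$, independent of $h$, such that $|\phi_K|\ge c$ and $|e^{-ix_0t}\phi_h\overline\phi-1|\le1/4$ on $[0,t_0]$. On this interval $|W(t)|\ge2|\sin x_0t|-1/2$. If $|x_0|t_0\ge\pi$, then $|W|\ge1/2$ on at least a third of $[0,t_0]$. This contradicts (16) for large $n$. $\square$

THEOREM 3.3. *Let $f\in\mathcal F(p,M)$, with $p$ and $M$ known, and let $K$ be any symmetric distribution. Let $\tilde f_n$ minimize $\operatorname{len}(h)$, up to $1/n$, over those $h\in\mathcal C_n(p)$ for which $|\phi_h(t)|\le M\langle t\rangle^{-p}$. Then $\|\tilde f_n-f\|_2\to0$ almost surely.*

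PROOF. Almost surely, $\Omega_n$ occurs for all large $n$. Then $\operatorname{len}(\tilde f_n)\le2L+1/n$, and the supports stay bounded by Lemma 3.2. Every subsequence has a further subsequence that converges weakly. By dominated convergence of the transforms, it converges in $L^2$ to a density $h$ with $\operatorname{len}(h)\le2L$ and $|\phi_h(t)|\le M\langle t\rangle^{-p}$.

By (16), the function $W$ associated with $h$ vanishes near zero, hence everywhere. So $m$ is entire and $\phi_h=m\phi$. As $y\to\infty$, the quantities $y^{-1}\log m(\pm iy)$ tend to $-a_h-L$ and $b_h-L$. These limits are equal because $m$ is even, and their sum is at most zero. Thus $h$ vanishes outside $[-L,L]$, and (4) gives $|m|\le C/\psi$. By (10), the average of $|m|$ over $D_R$ is $O(\log^3R)$. Hence $m$ is constant, and $h=f$. $\square$

**4. Asymptotic lower bound on minimax risk.** Let $r_n$ denote the left-hand side of (3).

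THEOREM 4.1. *Let $p\ge1$ and $\beta>0$, and let $M$ be sufficiently large.*

(i) *For large $n$, $r_n\ge c(\log n)^{-4}n^{-(2p-1)/(2p+2\beta)}$. This bound already holds for one fixed, known element of $\mathcal K(\beta,M)$.*

(ii) *If $p>1$ and $\beta>1$, then $r_n\ge n^{-4/(2p+2\beta)-o(1)}$. This bound already holds for noise distributions with $c\langle t\rangle^{-\beta}\le\phi_K(t)\le C\langle t\rangle^{-\beta}$ on $\mathbb R$.*

For (ii) we move an even rational factor, with zeros and poles at frequencies of order $R$, between the signal and the noise. This changes $\phi_f$ by nearly $R^{-2}$ at low frequencies. We hide the change by matching moments, a method used for nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019).

PROOF OF THEOREM 4.1. *The family.* Take $L=8$. Let $f_*$ be the density of Lemma A.3, with transform $\phi_*$. Let $R$ be large, let $J$ be the set of integers in $[R,2R]$, and put $\Delta=(\log R)^{-2}$. The parameters are $\omega_j\in\{-1,0,1\}$ and $\xi_j\in[1,1+\Delta]$, for $j\in J$.

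Call the points $\zeta=\pm j\pm i$, $j\in J$, *nodes*. For such a node, let $\xi_\zeta=\xi_j$ and $\zeta'=\pm(j+\omega_j\Delta)\pm i$, with the same signs. Let $v$ be the convolution of the uniform density on $[-\pi,\pi]$ with an even $C^\infty$ density supported in $[-1,1]$. The function

$$I_\zeta(z)=\frac z\zeta\,\phi_v(z-\zeta)\,\frac{\sin\pi(z-\bar\zeta)}{\sin\pi(\zeta-\bar\zeta)}$$

equals one at $\zeta$, and vanishes at the other nodes and at zero. It has exponential type at most $2\pi+1<L$, and $|I_\zeta(z)|\le C_N\langle z-\zeta\rangle^{-N}e^{L|y|}$ for every $N$. Put

$$S(z)=\prod_\zeta\frac{1-z/\zeta'}{1-z/\zeta},\qquad G(z)=\phi_*(z)+\sum_\zeta\phi_*(\zeta)I_\zeta(z)\Big[\xi_\zeta\frac{z-\zeta}{z-\zeta'}-1\Big].$$

Let $\kappa(t)=\frac12(1+t^2)^{-\beta/2}+\frac12e^{-|t|}$. This is the characteristic function of a mixture of a symmetrized gamma distribution and a Cauchy distribution. Define $f$ and $K$ by

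$$\phi_f=SG,\qquad \phi_K=\kappa/S. \tag{17}$$

For (i) we take all $\omega_j=0$, so that $S=1$. For (ii) we take all $\omega_j=\pm1$.

*The signal belongs to $\mathcal F(p,M)$.* If $\zeta'\ne\zeta$, then $G(\zeta)=0$ and $S(\zeta')=0$. Hence $\phi_f$ is entire. Also $\phi_f(0)=1$ and $\phi_f(-\bar z)=\overline{\phi_f(z)}$.

The factor of $S$ indexed by $\zeta$ differs from one by $z(\zeta'-\zeta)/\{\zeta'(\zeta-z)\}$. At distance at least $1/4$ from the nodes, we therefore have $|S-1|\le C\Delta\log R$. At the same points $|G-\phi_*|\le C\Delta w$, because $|\phi_*(\zeta)|\le CR^{-p}$ and $\langle z\rangle\le CR\langle z-\zeta\rangle$. Using the maximum principle near the nodes, we obtain

$$|\phi_f-\phi_*|\le Cw/\log R\qquad\text{on }\mathbb C. \tag{18}$$

By the Paley–Wiener theorem, $f$ is a real function supported in $[-L,L]$, with integral one.

If $p>1$, Fourier inversion along one of the lines $y=\pm(L-|x|)^{-1}$ gives

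$$|f(x)-f_*(x)|\le C(L-|x|)^{p-1}/\log R.$$

If $p=1$, we are in case (i). Then $f-f_*$ is supported in $|x|\le2\pi+1$ and is bounded by $C\Delta$. In either case $f\ge f_*/2$ for large $R$. By (18) and Lemma A.3, conditions (6) and (7) hold and $\psi\ge c$, uniformly in the parameters and in large $R$.

*The noise belongs to $\mathcal K(\beta,M)$.* Only case (ii) needs proof. The function $1/S-1$ is even, real on $\mathbb R$ and zero at the origin. It is analytic and $O(1/\log R)$ on $|y|\le1/2$. Hence $\phi_K-\kappa$ has an absolutely continuous derivative, and it is $O(\langle t\rangle^{-\beta}/\log R)$ together with its first two derivatives. Since $\beta>1$, its inverse transform is $O((1+x^2)^{-1}/\log R)$. For large $R$ this is at most half the Cauchy component of the density with transform $\kappa$. So $K$ is a symmetric probability distribution, and $\phi_K$ is comparable to $\langle t\rangle^{-\beta}$.

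*The sampling densities.* In both cases $g(x)\ge c/(1+x^2)$. As $\phi_g=\kappa G$, we can write

$$g=g_*+\sum_{j\in J}\xi_j\,h_{j,\omega_j}, \tag{19}$$

where $g_*$ does not depend on the parameters, and $h_{j,\omega_j}$ has transform

$$\kappa(t)\sum_{\zeta=\pm j\pm i}\phi_*(\zeta)I_\zeta(t)\frac{t-\zeta}{t-\zeta'}.$$

This transform vanishes at zero. It and its derivative are bounded by $CR^{-\sigma}(\langle t-j\rangle^{-1}+\langle t+j\rangle^{-1})$. By Plancherel's theorem,

$$\int h_{j,\omega}\,dx=0,\qquad \int h_{j,\omega}^2\,(1+x^2)\,dx\le CR^{-2\sigma}. \tag{20}$$

*Proof of* (i). Take $R=n^{1/(2\sigma)}$ and $\xi_j\in\{1,1+\Delta\}$. Then $\phi_f(j+i)=\xi_j\phi_*(j+i)$, and $|\phi_*(j+i)|\ge cR^{-p}$. We may assume that the estimator $\tilde f_n$ vanishes outside $[-L,L]$. Bessel's inequality then gives

$$\|\tilde f_n-f\|_2^2\ge c\sum_{j\in J}|\phi_{\tilde f_n}(j+i)-\xi_j\phi_*(j+i)|^2.$$

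By (20), changing one $\xi_j$ changes $g$ by $o(1/n)$ in $\chi^2$-divergence. Assouad's lemma [Tsybakov (2009), Theorem 2.12] yields the lower bound $c\Delta^2R^{1-2p}$.

*Proof of* (ii). Fix $\alpha>0$ and take $R=n^{(1+\alpha)/(2\sigma)}$. Fix an integer $k\ge1$ so large that $Rn^{-\alpha(k+1)/2}\to0$. Let $x_0,\dots,x_k$ be equally spaced from $1$ to $1+\Delta$. Lagrange extrapolation to zero gives coefficients $c_l=O(\Delta^{-k})$ such that $\sum_lc_l=1$ and $\sum_lc_lx_l^r=0$ for $1\le r\le k$.

Define two laws $\pi_\pm$ of a pair $(\omega,\xi)$, with $\omega\in\{-1,1\}$, as follows. The variable $\xi$ is uniform on $\{x_0,\dots,x_k\}$, and $\mathbb E(\omega\mid\xi=x_l)=\pm c_l/\max_r|c_r|$. Then

$$\mathbb E\,\omega\xi^r=0\quad(1\le r\le k),\qquad \mathbb E\,\omega=\pm\bar\omega,\quad \bar\omega\ge c\Delta^k, \tag{21}$$

where constants may now depend on $k$. Consider the two priors under which the pairs $(\omega_j,\xi_j)$ are i.i.d. with law $\pi_+$ or $\pi_-$.

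We compare the resulting laws of the sample by changing the prior of one pair at a time. Fix all pairs except the $j$th, and let $g^\circ$ be the density with $(\omega_j,\xi_j)=(1,1)$. By (19), the likelihood ratio with respect to $g^\circ$ is

$$\sum_{T\subset\{1,\dots,n\}}\ \prod_{l\in T}U(Z_l),\qquad U=\frac{\xi_jh_{j,\omega_j}-h_{j,1}}{g^\circ}.$$

If $|T|\le k$, the product is a polynomial in $\xi_j$ of degree at most $k$ whose constant term does not depend on $\omega_j$. By (21), it has the same average under $\pi_+$ and $\pi_-$. By (20), terms with different $T$ are orthogonal under $g^\circ$. The squared $L^2$ distance between the two averaged likelihood ratios is therefore at most

$$4\sum_{r>k}\binom nr(CR^{-2\sigma})^r\le Cn^{-\alpha(k+1)}.$$

Summing the square roots over $j$, we find that the two mixtures are within total variation distance $CRn^{-\alpha(k+1)/2}\to0$.

Now fix $t_0>0$ with $|\phi_*(t_0)|\ge1/2$. We have $G(t_0)=\phi_*(t_0)+O(R^{-3})$. Pairing the factors of $S$ indexed by $\zeta$ and $-\zeta$ gives

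$$S(t_0)=1+4t_0^2\Delta\sum_{j\in J}\omega_jj^{-3}+O(R^{-3}).$$

The sum has mean $\pm\bar\omega\sum_Jj^{-3}$ and standard deviation $O(R^{-5/2})$. Under the two priors, therefore,

$$\phi_f(t_0)/\phi_*(t_0)=1\pm\gamma_n+o_P(\gamma_n),\qquad \gamma_n\ge c\Delta^{k+1}R^{-2}.$$

An estimator with maximal risk $o(\gamma_n^2)$ along a subsequence would estimate $\phi_f(t_0)$ with error $o_P(\gamma_n)$. It would then distinguish the two mixtures, which is impossible. Hence $r_n\ge c\Delta^{2k+2}R^{-4}$ for large $n$. Since $\alpha$ is arbitrary, (ii) follows. $\square$

**5. Rate of convergence of the estimator.** Let $\ell_n=(\log n)^{3/4}$, so that $e^{C\ell_n}=n^{o(1)}$.

THEOREM 5.1. *Let $p\ge1$ and $\beta>0$. For large $n$, the estimator of Section 2.2 satisfies*

$$\sup_{f\in\mathcal F(p,M),\ K\in\mathcal K(\beta,M)}\mathbb E\|\hat f_n-f\|_2^2\le e^{C\ell_n}\,n^{-\min(2p-1,\,4,\,p+\beta)/(2p+2\beta)}. \tag{22}$$

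*With probability at least $1-n^{-3}$, the same bound holds for $\|\hat f_n-f\|_2^2$ itself, and both endpoints of the support are estimated with error at most $e^{C\ell_n}n^{-1/(2p+2\beta)}$.*

If $\beta\ge3/2$, then $p+\beta\ge\min(2p-1,4)$. Theorems 2.2, 4.1 and 5.1 and the Borel–Cantelli lemma therefore give our main result.

COROLLARY 5.2. *Let $p\ge1$ and $\beta\ge3/2$. Then (3) holds for large $M$, and $\hat f_n$ attains this rate. For almost every $f\in\mathcal D_p$, in the sense of Theorem 2.2, and every $K\in\bigcup_M\mathcal K(\beta,M)$,*

$$\|\hat f_n-f\|_2^2\le n^{-\min(2p-1,\,4)/(2p+2\beta)+o(1)}\qquad\text{almost surely.}$$

In the rest of this section $f\in\mathcal F(p,M)$, $K\in\mathcal K(\beta,M)$, $n$ is large and $\Omega_n$ occurs. For a candidate $h$, let

$$d=\max(|a_h+L|,\,|b_h-L|),\qquad e_h=\max(\operatorname{len}(h)-2L,\,0).$$

Lemma 3.2 shows that $d\le C$ whenever $e_h\le1$. We first remove the noise from (16).

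LEMMA 5.3. *Let $1\le q\le p+1$, $h\in\mathcal C_n(q)$ and $e_h\le1$. Then*

$$|\Phi_h|\le C(\log n)\langle z\rangle^{p-q}e^{d|y|}w,\qquad |W|\le C\eta_n(\log n)\langle z\rangle^{\sigma+p-q}e^{d|y|}w^2. \tag{23}$$

PROOF. The first bound follows from (4). For the second we use the Logvinenko–Sereda theorem, in the form proved by Kovrijkine (2001). It states that if $U\in L^2(\mathbb R)$ has spectrum in $[-B,B]$, and $E$ has measure at least $1/M$ in each interval of length $M$, then $\|U\|_{L^2(\mathbb R)}\le C(B,M)\|U\|_{L^2(E)}$. Such a function also satisfies $\|U\|_\infty\le C(B)\|U\|_2$.

Fix a real $t$ and an integer $N\ge\sigma+2$. Apply these inequalities to the set $E$ in (2) and to

$$U(x)=W(x)\Big(\frac{\sin(x-t)}{x-t}\Big)^N.$$

By (16) and the oddness of $W$,

$$|W(t)|^2\le C(\eta_n\log n)^2\sum_{j\in\mathbb Z}\langle j-t\rangle^{-2N}\langle j\rangle^{2\beta-2q}\le C(\eta_n\log n)^2\langle t\rangle^{2\beta-2q}.$$

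Since $W$ is the transform of a function supported in $[-2L-d,2L+d]$, the claim follows from (4). $\square$

Next we correct $m$ to an analytic function. For $R\ge4$ and $z\in D_R$, put

$$u(z)=\frac1\pi\int_{D_R}\bar\partial m(\zeta)\Big(\frac1{z-\zeta}+\frac1\zeta\Big)\,dA(\zeta),\qquad m_0=m-u. \tag{24}$$

Then $\bar\partial u=\bar\partial m$ on $D_R$ and $u(0)=0$. Moreover, $u$ is even because $\bar\partial m$ is odd. Thus $m_0$ is analytic and even on $D_R$, with $m_0(0)=1$.

Write $\operatorname{av}$ for the area average over $D_R$, and let $Q=R^{p-q}\log n$. In the setting of Lemma 5.3, (9) and (15) give $|\bar\partial m|\,dA\le CQ\eta_nR^\sigma e^{dR}\,d\mu$ on $D_R$. The average of $|z-\zeta|^{-1}$ over $z\in D_R$ is at most $C/R$. By (8) and (10), therefore,

$$\operatorname{av}|u|\le CQ\eta_nR^\sigma e^{dR}\log^4R. \tag{25}$$

The next lemma restricts how much shorter or smoother than $f$ a candidate can be.

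LEMMA 5.4. *Let $1\le q\le p+1$, $h\in\mathcal C_n(q)$ and $e_h\le1$. If $4\le R\le n$ and $\eta_nR^\sigma e^{2dR}\le1$, then*

$$(q-p)\log R+\frac4{3\pi}(d-e_h)R\le C\log\log n. \tag{26}$$

PROOF. Let $d_-\le d_+$ be the two numbers $-a_h-L$ and $b_h-L$. Then $d=\max(d_+,-d_-)$ and $d_++d_-\le e_h$. It follows that $-d\le d_-\le e_h-d$.

Let $0\le y\le R$. By (4) and (7), one of the two ratios $\phi_h(\pm iy)/\phi(\pm iy)$ is at most

$$C(\log n)\langle y\rangle^{p-q}e^{d_-y}.$$

The two ratios differ by $W(iy)/\{\phi(iy)\phi(-iy)\}$. By (23), this difference satisfies the same bound, because $\eta_nR^\sigma e^{dR}\le e^{-dR}\le e^{d_-y}$. So both ratios satisfy it.

Since $h\ge0$, we have $|\Phi_h(z)|\le|\Phi_h(iy)|$. Hence, on $D_R$,

$$|m|\le CV/\psi,\qquad\text{where }V(z)=Q\,(R/\langle y\rangle)^q\,e^{d_-|y|}.$$

As $V\ge cQe^{-dR}$, (10) and (25) imply $\operatorname{av}(|m_0|/V)\le C\log^4n$. By subharmonicity and Jensen's inequality,

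$$0=\log|m_0(0)|\le\operatorname{av}\log|m_0|\le\operatorname{av}\log V+C\log\log n.$$

Finally, $\operatorname{av}|y|=4R/(3\pi)$ and $\operatorname{av}\log(R/\langle y\rangle)\le C$. Substituting these values gives (26). $\square$

PROOF OF THEOREM 5.1. *Step 1: the selected exponent.* Suppose that some $h\in\mathcal C_n(1)$ has $\operatorname{len}(h)<2L-\lambda_n$. Then $e_h=0$ and $\lambda_n/2\le d\le C$. Take $R=\ell_n/d$. Since $\log R=O(\sqrt{\log n})$, Lemma 5.4 applies. It gives $\ell_n=O(\sqrt{\log n})$, which is false. Together with Lemma 2.5, this shows that

$$2L-\lambda_n\le\Lambda_n(1)\le\Lambda_n(p)\le2L.$$

Next suppose that some $h\in\mathcal C_n(p+\delta_n)$ has $e_h\le2\lambda_n$. Take $R=\min(\ell_n/d,1/\lambda_n)$. Lemma 5.4 gives $\delta_n\log R+dR\le C\log\log n$. But either $dR=\ell_n$ or $\delta_n\log R=(\log n)^{1/6}$, so this is false too. Hence $\Lambda_n(p+\delta_n)\ge2L+2\lambda_n$.

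It follows from (13) that $p\le\hat q_n\le p+\delta_n$. Consequently $p-\delta_n\le\hat p_n\le p$ and $\operatorname{len}(\hat f_n)\le2L+1/n$. From now on $h=\hat f_n$ and $q=\hat p_n$.

*Step 2: the support.* Let

$$R_n=(\eta_ne^{2\ell_n})^{-1/\sigma}=n^{1/(2\sigma)}e^{O(\ell_n)}.$$

If $d>\ell_n/R_n$, then Lemma 5.4 applies with $R=\ell_n/d$. It gives $\ell_n\le C\delta_n\log n=C(\log n)^{2/3}$, which is false. Therefore $d\le\ell_n/R_n$, which proves the assertion about the endpoints.

*Step 3: the analytic part.* Take $R=R_n$ in (24). Write $A\lesssim B$ if $A\le e^{C\ell_n}B$. This notation absorbs powers of $\log n$, as well as $e^{dR}$ and $R^{p-q}$. Let $r(z)=(\langle z\rangle/R)^\sigma$. By (23) and the inequality $|W|\le|\Phi_h||\Phi|$, we have on $D_R$

$$|m|\lesssim1/\psi,\qquad |W|\lesssim w^2\min(r,\psi).$$

With (9) and (15) this yields two bounds,

$$|\bar\partial m|\,dA\lesssim r\,d\mu,\qquad |\bar\partial m|\lesssim s\,r^{1/2}\psi^{-3/2}. \tag{27}$$

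By (10) and (25), $\operatorname{av}|m_0|\lesssim1$, so $|m_0|\lesssim1$ on $D_{R/2}$. The function $m_0-1$ vanishes to at least second order at the origin. The Schwarz lemma gives

$$|m_0(z)-1|\lesssim|z|^2/R^2\qquad(z\in D_{R/2}). \tag{28}$$

*Step 4: the correction.* Fix $\rho\in\{1,2,4,\dots\}$ with $\rho\le R/8$, and write $r_\rho=(\rho/R)^\sigma$. For each integer $j$ with $\rho\le\langle j\rangle<2\rho$, let $B_j\subset D_{2\rho}$ be the disc with center $j$ and radius one. Sums over $j$ below are over these integers.

For $z\in B_j$, split the integral (24) at $|\zeta|=4\rho$. Since $\bar\partial m$ is odd, the kernel in the outer part can be replaced by its odd part in $\zeta$, which is

$$\frac{z^2}{\zeta(z^2-\zeta^2)}=O(\rho^2|\zeta|^{-3}).$$

By (8) and (27), a dyadic annulus of radius $\rho'$ contributes $\lesssim(\rho/\rho')^2(\rho'/R)^\sigma$. The outer part is therefore $\lesssim(\rho/R)^2+r_\rho$. In the inner part, the term $1/\zeta$ contributes $\lesssim r_\rho$, by (10). It follows that

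$$\int_{B_j}|u|\,dA\lesssim(\rho/R)^2+r_\rho+v_j,\qquad v_j=\int_{D_{4\rho}}\frac{|\bar\partial m(z)|}{\langle z-j\rangle}\,dA(z).$$

We bound $v_j$ by the Cauchy–Schwarz inequality, using the second bound in (27) and the third in (10):

$$v_j^2\lesssim r_\rho\int_{D_{4\rho}}\frac{s^2\langle y\rangle}{\langle z-j\rangle}\,dA\ \int_{D_{4\rho}}\frac{d\mu}{\langle z-j\rangle}\lesssim r_\rho\int_{D_{4\rho}}\frac{d\mu}{\langle z-j\rangle}.$$

Since $\sum_j\langle z-j\rangle^{-1}\le C\log R$, condition (8) gives

$$\sum_jv_j^2\lesssim\rho\,r_\rho. \tag{29}$$

*Step 5: summation.* On $B_j$, (15) implies

$$|\phi_h-\phi|\lesssim\rho^{-p}\big(r_\rho/\psi+|m_0-1|+|u|\big).$$

The first term is controlled by $\sum_j(\int_{B_j}\psi^{-1}dA)^2\le C\mu(D_{2\rho})\lesssim\rho$. By the mean value inequality, the supremum of $|\phi_h-\phi|$ on $[j-\frac12,j+\frac12]$ is at most $C\int_{B_j}|\phi_h-\phi|\,dA$. Combining these facts with (28) and Step 4, we obtain

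$$\sum_j\int_{j-1/2}^{j+1/2}|\phi_h-\phi|^2\,dt\lesssim\rho^{1-2p}\big\{(\rho/R)^4+(\rho/R)^\sigma\big\}\le2R^{-\min(2p-1,\,4,\,\sigma)}.$$

The last inequality holds because each term is monotone in $\rho\in[1,R]$.

There are $O(\log R)$ values of $\rho$, and the corresponding intervals cover $|t|\le R/10$. By (6) and (12), the integral of $|\phi_h-\phi|^2$ over $|t|>R/10$ is $\lesssim R^{1-2p}$. Plancherel's theorem now gives the required bound on $\Omega_n$. Outside $\Omega_n$ we still have $\|\hat f_n\|_2\le C\log n$, so Lemma 2.5 yields (22). $\square$

REMARK 5.5. Condition (7) is used only in Steps 1 and 2. If $p$ and the interval $[a_f,b_f]$ are known, it can be dropped. Any element of $\mathcal C_n(p)$ supported in that interval then satisfies the bound of Theorem 5.1 on $\Omega_n$.

## APPENDIX

The interval is $[-L,L]$ throughout. Constants may depend on the functions introduced below.

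**Behavior at an endpoint.** Let $\chi$ be a $C^\infty$ function on $[0,\infty)$ that equals one near zero and vanishes on $[L,\infty)$. For complex $\nu$ with $\operatorname{Re}\nu=p$, put $e_\nu(x)=\chi(x)x^{\nu-1}/\Gamma(\nu)$ for $x>0$, and $e_\nu(x)=0$ otherwise.

LEMMA A.1. *Uniformly for $t>0$ and $|z|\ge1$,*

$$\phi_{e_\nu}(z)=(-iz)^{-\nu}+O\big(|z|^{-p-1}(1+e^{-Ly})\big).$$

PROOF. For $y>0$, the difference $(-iz)^{-\nu}-\phi_{e_\nu}(z)$ is the transform of $(1-\chi(x))x^{\nu-1}/\Gamma(\nu)$ on $(0,\infty)$. Integrate by parts $N\ge p+1$ times, which produces a factor $z^{-N}$. The remaining integral over $[0,L]$ is entire and $O(1+e^{-Ly})$. The integral over $[L,\infty)$ is a multiple of $\int_L^\infty x^{\nu-1-N}e^{izx}dx$. For $t>0$ its path can be turned to $L+i[0,\infty)$. The resulting integral is analytic on the whole half-plane $t>0$, where it is $O(e^{-Ly})$. $\square$

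**The perturbations.** Let $u_0$ be a density on $[-L,L]$ that is positive and $C^\infty$ in the interior. We take it equal to $2c_0(L+x)^{p-1}$ near $-L$ and to $c_0(L-x)^{p-1}$ near $L$, for some $c_0>0$. Define

$$v_1(x)=\operatorname{Re}e_{p+i}(L+x),\quad v_2(x)=\operatorname{Im}e_{p+i}(L+x),\quad v_3(x)=v_1(-x),\quad v_4(x)=v_2(-x).$$

Let $v_5$ be the infinite convolution of the uniform densities on $[-2^{-k}L,2^{-k}L]$, $k\ge2$. It is even, $C^\infty$ and supported in $[-L/2,L/2]$. The zeros of its transform are the nonzero integer multiples of $4\pi/L$. Let $v_6,v_7,v_8$ be its first three derivatives, and let $v_9(x)=v_5(\sqrt2\,x)$.

Each $|v_k|$ is bounded by a multiple of $u_0$. By Lemma A.1 and smoothness, $u_0$ and all the $v_k$ have transforms that are $O(|t|^{-p})$.

LEMMA A.2. *Let $h_0$ be real, integrable and compactly supported, and let $h=h_0+\sum_{k=5}^9\tau_kv_k$. For almost every $(\tau_5,\dots,\tau_9)$, the functions $\phi_h(z)$ and $\phi_h(-z)$ have no common zero off the imaginary axis.*

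PROOF. The contribution of $v_5,\dots,v_8$ to $\phi_h(z)$ is $\phi_{v_5}(z)P(-iz)$, where $P$ is the real polynomial with coefficients $\tau_5,\dots,\tau_8$.

If $ty\ne0$, the four points $\pm iz,\pm i\bar z$ are distinct. So $P\mapsto(P(-iz),P(iz))$ is a real linear bijection onto $\mathbb C^2$. For fixed $\tau_9$, a common zero at such a $z$ therefore determines $(\tau_5,\dots,\tau_8)$ as a smooth function of $z$. The range of this function is a null set in $\mathbb R^4$.

If $z=t\ne0$ is real and $\phi_{v_5}(t)\ne0$, then the equation $\phi_h(t)=0$ determines $(\tau_5,\tau_6)$ as a smooth function of $t$, given the other coordinates. This again gives a null set. At each of the countably many zeros of $\phi_{v_5}$ we have $\phi_{v_9}\ne0$, so at most one value of $\tau_9$ is excluded there. $\square$

LEMMA A.3. *There is a density $f_*$ on $[-L,L]$ with $f_*(x)\ge c(L-|x|)^{p-1}$ that satisfies (6), (7) and $\inf\psi>0$. Moreover, $|\phi_*(z)|\ge cw(z)$ for $y\ge0$ and large $|z|$.*

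PROOF. Add a small combination of $v_5,\dots,v_9$ to $u_0$ and normalize. By Lemma A.2 and positivity of the transform on the imaginary axis, the combination can be chosen so that $\psi$ has no zeros. The resulting density is a positive multiple of $2e_p(L+x)+e_p(L-x)$, plus a $C^\infty$ function with compact support in $(-L,L)$.

By Lemma A.1, for $y\ge0$ and $|z|\to\infty$, the transform of $2e_p(L+x)$ has modulus $(2+o(1))w$. That of $e_p(L-x)$ has modulus at most $(1+o(1))w$. The smooth term contributes $o(w)$. Hence $|\phi_*|\ge cw$ for $y\ge0$ and large $|z|$, and the other assertions follow. $\square$

**Proof of Theorem 2.2.** For $1\le k\le9$, let $u_k$ be the density proportional to $Cu_0+v_k$, with $C$ large. Normalization does not affect regularity, so we consider

$$f=f_0+\sum_{k=0}^9\theta_ku_k=f_0+\tau_0u_0+\sum_{k=1}^9\tau_kv_k.$$

The map $\theta\mapsto\tau$ is linear and invertible. It suffices to prove that $f$ is almost surely regular when $\tau$ is uniform on a compact box inside the image of $(0,\infty)^{10}$.

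On such a box $f\ge cu_0$, so (6), (7) and (11) hold uniformly. These imply $\psi\ge c$ on a region $|t|\le c_1\langle y\rangle$, which contributes $O(R\log R)$ to $\mu(D_R)$. By Lemma A.2, $\psi$ almost surely has no zeros, so every bounded region has finite $\mu$-measure. By symmetry it remains to consider the region

$$y\ge0,\qquad t\ge c_1\langle y\rangle,\qquad t\ge t_1, \tag{30}$$

where $t_1$ is a large constant.

Condition on all coordinates except $\tau_1,\dots,\tau_4$. For $t>0$ put $\lambda=\log(-iz)$ and

$$\alpha_1(z)=i^p(\tau_1\cos\lambda-\tau_2\sin\lambda),\qquad \alpha_2(z)=i^p(\tau_3\cos\lambda-\tau_4\sin\lambda).$$

By Lemma A.1, the part of $z^p\phi(z)$ that is linear in $(\tau_1,\dots,\tau_4)$ equals

$$\alpha_1(z)e^{-iLz}+\overline{\alpha_2(\bar z)}\,e^{iLz}+O(e^{L|y|}/|z|). \tag{31}$$

Here and below, error terms refer to the operator norm. The error in (31) is analytic in $z$, and the derivatives of $\alpha_1$ and $\alpha_2$ are $O(1/|z|)$.

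The real linear map $(\tau_1,\tau_2)\mapsto\alpha_1(z)$ is bounded, and its determinant has modulus $\frac12|\sinh(2\operatorname{Im}\lambda)|$. This is bounded away from zero on (30). The same holds for $\alpha_2$. Hence

$$(\tau_1,\dots,\tau_4)\mapsto(A_1,A_2)=\big(\alpha_1(z)e^{-iLt},\ \overline{\alpha_2(z)}\,e^{iLt}\big)$$

is bounded and has a bounded inverse, uniformly on (30).

For $y>0$ define

$$U_1=\frac{z^p\phi(z)+\bar z^p\phi(\bar z)}{2\cosh Ly},\qquad U_2=\frac{z^p\phi(z)-\bar z^p\phi(\bar z)}{2\sinh Ly}.$$

By (31), these are affine in $(\tau_1,\dots,\tau_4)$, with linear parts $A_1+A_2+O(1/t)$ and $A_1-A_2+O(1/t)$. To see this, note that replacing $\alpha_k(\bar z)$ by $\alpha_k(z)$ changes the numerators by $O(ye^{-Ly}/t)$. For $y\le1$, Cauchy's estimate also shows that the errors in (31) at $z$ and $\bar z$ differ by $O(y/t)$.

If $t_1$ is large, $(U_1,U_2)$ therefore has a bounded conditional density on $\mathbb C^2$, supported in a ball of bounded radius. Since $|\phi(-z)|=|\phi(\bar z)|$, we have $\psi\ge c\{|U_1|+\min(y,1)|U_2|\}$. Integrating first over $U_1$ gives

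$$\mathbb E\,\psi(z)^{-3}\le\frac{C}{\min(y,1)}\ \sup_{a\in\mathbb C}\int_{|\zeta-a|\le C}\frac{dA(\zeta)}{|\zeta|}\le\frac C{\min(y,1)}. \tag{32}$$

For $y=0$, the variable $U_1$ has a bounded density on $\mathbb C$, so $\mathbb P(\psi(t)\le\delta)\le C\delta^2$. Using (11) and a grid of mesh $j^{-2}$, we get

$$\mathbb P\Big(\min_{[j,j+1]}\psi\le j^{-2}\Big)\le Cj^{-2}.$$

By the Borel–Cantelli lemma and (11), almost surely $\psi(z)\ge ct^{-2}$ for all large $t$ and $0\le y\le t^{-6}$. The part of (30) with $y\le t^{-6}$ thus contributes $O(R)$ to $\mu(D_R)$.

By (32), the expected contribution of the rest of (30) is at most

$$C\int_1^R\int_{t^{-6}}^R\frac{dy}{y}\,dt\le CR\log R.$$

Markov's inequality and the Borel–Cantelli lemma, applied along $R=2^k$, show that this contribution is almost surely $O(R\log^3R)$. This proves (8). $\square$
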